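\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\rk}[1]{\left\|#1\right\|_{\mathcal H}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\LARGE\bf Certifying the Noise Bound in Reproducing Kernel Hilbert Spaces: Minimax Rates and Joint Estimation with the Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal uncertainty envelopes for kernel regression require a bound on the norm of the ground-truth and a bound on the noise, and the usual estimate of each presupposes the other. We show that the noise bound can be certified on its own. For noise whose distribution follows an unknown power law at the two ends of its support, we construct an upper confidence bound that is valid for every ground-truth, under feedback, and at all sample sizes. Its accuracy is determined by the power function of the kernel. For edge exponents between one and two, which include uniform and truncated Gaussian noise, this accuracy is minimax optimal up to logarithms for every kernel. For Mat\'ern kernels, the classical set membership estimate is polynomially less accurate, and the envelope built on the new certificate has asymptotically the same width as the one built on the true noise bound. Consistent estimation of the norm follows.
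\end{abstract}

\section{Introduction}

We study how the size of a bounded noise can be learned when the function it corrupts is also unknown. Scharnhorst, Maddalena, Jiang and Jones \cite{SMJJ} showed that a convex program gives the tightest envelope around a ground-truth whose norm in a reproducing kernel Hilbert space (RKHS) is at most $\Gamma$, observed with errors of magnitude at most $\bar\delta$. Their result, its precursor \cite{MSJ} and its extensions \cite{Lahr1,Lahr2} take both bounds as given. Estimating the two jointly is left open in \cite{SMJJ}. The difficulty is that they trade off against each other: a rougher function explains the same data with less noise. Recent norm estimators \cite{WTF} assume noise-free samples.

Set membership identification estimates the noise bound by the smallest value at which some admissible model fits the data \cite{BCT,MN}. This value is too small, so it must be inflated before use. For linear systems under an excitation condition, Li et al.\ \cite{Li} obtained a valid inflation of order $\mathrm{poly}(\text{dimension})/N$ from $N$ samples, up to logarithms. Set membership bandit guarantees still assume a known tight bound \cite{XuLi}. In statistics, endpoints have been estimated from direct observations \cite{Hall}, and regression functions under irregular noise \cite{JMR}. Closest to our rates is the work of Rei\ss{} and Selk \cite{RS}. They found that integrals of a one-sided $\beta$-H\"older frontier on an interval can be estimated at the rate $N^{-(\beta+1/2)/(\beta+1)}$, faster than the frontier itself.

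\textbf{Contributions:} We construct an upper confidence bound for the noise level whose validity does not depend on the ground-truth. We bound its error for every kernel and every feedback law, without excitation conditions, and prove a lower bound that matches up to logarithms for every kernel. For uniform or truncated Gaussian noise the rate is $\sqrt D/N$, where $D$ is a critical dimension defined through the power function. Up to logarithms, this is never worse than $N^{-2/3}$. For Mat\'ern kernels we then show that the classical estimate is suboptimal, and that ignorance of the noise bound costs only a factor $1+o(1)$ in envelope width. Finally, we estimate the norm and bound the total violation of an envelope that is given neither constant.

\textbf{Relevance for automatic control:} A noise bound that is too small invalidates a robust controller's model set. One that is too large leaves a floor on the uncertainty that further data do not remove. Our certificate can be updated from closed-loop data, and it remains valid if the kernel or the norm bound is wrong.

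\textbf{Notation:} $K_{XX}$ is the kernel matrix of a tuple $X$ of $|X|$ points, and $u_+=\max\{u,0\}$. We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\asymp B$ if also $B\lesssim A$. Unless stated otherwise, $C$ depends only on the number $L$ of Assumption~\ref{as}.

\section{Preliminary: Envelopes and the observation model}

Let $\Omega\subset\mathbb R^n$ be compact. Let $k$ be a continuous positive semidefinite kernel with $\max_xk(x,x)=1$ and RKHS $\mathcal H$. The power function $P_X(x)$ is the distance in $\mathcal H$ from $k(x,\cdot)$ to the span of $\{k(x',\cdot):x'\in X\}$. Put
\[
p_j=\inf_{|X|\le j}\ \max_{x\in\Omega}P_X(x),\qquad\text{so that } p_0=1 .
\]
By the \emph{Mat\'ern case} we mean $\Omega=[0,1]^n$ with a Mat\'ern kernel of smoothness $\nu>0$. Then $\mathcal H$ is the Sobolev space $H^{\nu+n/2}(\Omega)$ with an equivalent norm, and $p_j\asymp j^{-\nu/n}$ \cite{Schaback,Wendland}. Constants in this case may depend on the kernel, and we write $\sigma=1/2+\nu/n$.

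The data are
\[
y_t=f^\star(x_t)+\xi_t,\qquad t=1,2,\dots
\]
For some filtration $(\mathcal F_t)$, the input $x_t$ is $\mathcal F_{t-1}$-measurable and $\xi_t$ is $\mathcal F_t$-measurable. Inputs may thus depend arbitrarily on the past. We denote conditioning on $\mathcal F_{t-1}$ by $\P_{t-1}$ and $\E_{t-1}$.

\begin{assumption}\label{as}
A number $L\ge1$ is known. There are unknown $\delta>0$, $\alpha\in[0,2]$ and $c_+,c_-\in[1/L,L]$ such that $|\xi_t|\le\delta$ and
\[
\big|\P_{t-1}(\delta\mp\xi_t\le\delta u)-c_\pm u^\alpha\big|\le Lu^{\alpha+1}\qquad\text{for all }t\text{ and }u>0 .
\]
\end{assumption}

This is a two-sided, conditional version of the endpoint model in \cite{Hall}. It covers uniform noise and truncated Gaussians of any mean ($\alpha=1$), triangular noise ($\alpha=2$), and clipped Gaussians ($\alpha=0$). By monotonicity in $u$, it implies
\begin{equation}\label{edge}
\P_{t-1}(\delta\mp\xi_t\le\delta u)\asymp\min\{u,1\}^\alpha .
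\end{equation}

Let $\mathrm B_N(x;\Gamma,a)$ and $\mathrm C_N(x;\Gamma,a)$ be the minimum and maximum of $f(x)$ over
\begin{equation}\label{feas}
\{f\in\mathcal H:\ \rk f\le\Gamma,\ \ |f(x_t)-y_t|\le a\ \text{ for }t\le N\}.
\end{equation}
They form the optimal envelope of \cite{SMJJ}, with width $w_N=\mathrm C_N-\mathrm B_N$. The classical estimate $\hat\delta_N(\Gamma)$ is the least $a$ for which \eqref{feas} is nonempty.

\section{Optimal certification of the noise bound}

This section first states the main results and then constructs the certificate. With $\bar\alpha=\max\{\alpha,1\}$, define
\begin{equation}\label{rate}
\tau_j=\delta\,(j/N)^{1/\bar\alpha},\qquad D=\min\{j\ge1:\ \Gamma p_j\le\sqrt j\,\tau_j\},\qquad r_N=\frac{\tau_D}{\sqrt D}.
\end{equation}
Roughly, $N/j$ samples determine one function value to accuracy $\tau_j$, and $D$ counts the values that the $\Gamma$-ball leaves free at that accuracy.

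\begin{theorem}{\normalfont\textbf{(Certificate):}}\label{upper}
Let Assumption~\ref{as} hold and $\rho\in(0,1/2]$. The nonincreasing sequence $\bar\delta_N$ in \eqref{cert}, which uses only the data, $k$, $L$ and $\rho$, has the following properties.
\begin{enumerate}
\item[(i)] For every measurable $f^\star$, with probability at least $1-\rho/2$, we have $\bar\delta_N\ge\delta$ for all $N$.
\item[(ii)] If $\rk{f^\star}\le\Gamma$ for some $\Gamma>0$, then with probability at least $1-\rho$ the conclusion of (i) holds and
\[
\bar\delta_N\le\delta+C\,r_N\log(N/\rho)\qquad\text{for all }N\ge N_0 .
\]
\end{enumerate}
Here $C$ depends only on $L$ and $\Gamma/\delta$, and $N_0$ only on $L,\Gamma,\delta,\rho$.
\end{theorem}

The rate cannot be improved beyond logarithms, even by a method that knows $\Gamma$ and the shape of the noise.

\begin{theorem}{\normalfont\textbf{(Minimax optimality):}}\label{lower}
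Let $\alpha\in[1,2]$. Let the noise be $\xi_t=\delta'\zeta_t$, with $\zeta_t$ independent of density proportional to $(1-u^2)^{\alpha-1}$ on $[-1,1]$. There are $c>0$ and $N_0$, depending only on $\alpha$ and $\Gamma/\delta$, such that the following holds for every kernel and $N\ge N_0$. There are deterministic inputs for which every estimator $\tilde\delta$ satisfies
\[
\sup_{\rk{f^\star}\le\Gamma,\ \delta'\in[\delta/2,\delta]}\P\Big(|\tilde\delta-\delta'|\ge\frac{c\,r_N}{\sqrt{\log N}}\Big)\ge\frac13 .
\]
In the Mat\'ern case this holds for every design with at most $C'N/D$ points in each cube of side $D^{-1/n}$, with $c$ depending also on $C'$ and the kernel.
\end{theorem}

The last condition is met by equidistant grids, and with probability tending to one by uniform random inputs. Both theorems are proved in Appendix~\ref{deriv}.

\begin{remark}\textbf{(On the necessity of $L$):}
Some quantitative knowledge of the edges is unavoidable. Moving probability $o(1/N)$ far away enlarges the noise bound arbitrarily, and $N$ samples do not reveal the change. Unlike a prior noise bound, an overestimated $L$ affects constants only and leaves no floor on the error.
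\end{remark}

\subsection{Comparing the two edges}

A \emph{predictor} is a sequence of $\mathcal F_{t-1}$-measurable numbers $\mu_t$. Its residuals are $e_t=y_t-\mu_t=\xi_t+z_t$, where $z_t=f^\star(x_t)-\mu_t$. The errors $z_t$ blur the edges of the residual distribution on a scale that can far exceed $r_N$. However, the same errors blur both edges, so their effect can be cancelled. The principle resembles the cross relation of blind channel identification \cite{XLTK}.

We use the functions
\[
\psi(u)=(1-iu)^{-4},\qquad \chi(u)=(1-iu)^{\alpha-4},
\]
with the principal branch. Only $\psi$ enters the certificate.

\begin{lemma}{\normalfont\textbf{(Edge response):}}\label{resp}
There are complex constants $\gamma_\pm$ with $|\gamma_\pm|\asymp1$ such that, for all $z\in\mathbb R$ and $0<h\le2\delta$,
\[
\Big|\E_{t-1}\psi\Big(\frac{\xi_t\mp\delta+z}{h}\Big)-\gamma_\pm\Big(\frac h\delta\Big)^{\alpha}\chi\Big(\frac zh\Big)\Big|\lesssim\beta^{\alpha+1},\qquad
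\E_{t-1}\Big|\psi\Big(\frac{\xi_t\mp\delta+z}{h}\Big)\Big|^2\lesssim\beta^{\alpha},
\]
where $\beta=\min\{(h+|z|)/\delta,1\}$.
\end{lemma}

\begin{proof}
All terms are bounded, so we may assume $h+|z|\le\delta$. By Fubini's theorem,
\begin{equation}\label{fub}
\E_{t-1}\psi\Big(\frac{\xi_t\mp\delta+z}{h}\Big)=\pm\int_0^\infty\psi'(z/h\mp v)\,\P_{t-1}(\delta\mp\xi_t\le hv)\,dv .
\end{equation}
Replace the probability by $c_\pm(hv/\delta)^\alpha$. Since $|\psi'(u)|\lesssim(1+|u|)^{-5}$ and $\alpha+1\le3$, the error is $O(\beta^{\alpha+1})$.

Put $q=1-iz/h$. Rotating the contour onto the ray $v=\mp iqv'$, $v'>0$, crosses no pole and gives
\[
\pm4i\int_0^\infty\frac{v^\alpha\,dv}{(q\pm iv)^5}=e^{\mp i\pi\alpha/2}\,q^{\alpha-4}I_\alpha,\qquad I_\alpha=4\int_0^\infty\frac{v^\alpha\,dv}{(1+v)^5}.
\]
This proves the first claim with $\gamma_\pm=c_\pm e^{\mp i\pi\alpha/2}I_\alpha$. The second follows from \eqref{edge} and from \eqref{fub} with $|\psi|^2$ in place of $\psi$.
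\end{proof}

Fix $N\ge2$ and put $\ell=\log(N/\rho)$. Given a predictor, a trial value $a>0$ and a window $h>0$, define, with sums over $t\le N$,
\[
U_\pm(h)=\sum_t\psi\Big(\frac{e_t\mp a}{h}\Big),\qquad \Delta=U_+(h)U_-(2h)-U_+(2h)U_-(h).
\]
By Lemma~\ref{resp}, the leading part of $U_\pm(h)$ is
\begin{equation}\label{main}
U^0_\pm(h)=\gamma_\pm\Big(\frac h\delta\Big)^\alpha\sum_t\chi\Big(\frac{z_t\mp(a-\delta)}{h}\Big).
\end{equation}
At $a=\delta$, the corresponding determinant $\Delta^0$ vanishes for all $z_t$, $\alpha$ and $c_\pm$.

The remaining errors can be bounded by observable quantities. Let $S$ be the sum of the moduli of the four entries of $\Delta$, and set
\[
Q=\sum_t\sum_\pm\Big|\psi\Big(\frac{e_t\mp a}{2h}\Big)\Big|^2,\qquad
W=\sum_t\min\Big\{\frac{(|e_t|-a+h)_+}{a},1\Big\},\qquad
R=C_0\big(\sqrt{\ell Q}+W+\ell\big).
\]
The constant $C_0$ depends only on $L$ and is fixed in the proof of Theorem~\ref{upper}(i). We \emph{accept} $a$ at stage $N$ if
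\begin{equation}\label{test}
|\Delta|\le RS+2R^2\qquad\text{and}\qquad N(h/a)^3\le C_0(W+\ell)
\end{equation}
hold for every window $h=2^{-j}a$ with integer $0\le j\le2\log_2N$, and for every predictor of the family described next. The certificate is
\begin{equation}\label{cert}
\bar\delta_N=\min_{2\le N'\le N}\ \sup\{a:\ a\text{ is accepted at stage }N'\},
\end{equation}
with $\sup\emptyset=0$ and $\bar\delta_0=\bar\delta_1=\infty$.

\subsection{Predictors from Gaussian processes}

For $b,s>0$, let $G$ be an auxiliary centered Gaussian process with covariance $s^2k$. Call round $t$ a \emph{miss} if $|e_t|>b$. The predictor $\mu_t$ is the median of $G(x_t)$ given that $|G(x_i)-y_i|\le b$ for all earlier misses $i$. If that event has probability zero, set $\mu_t=0$. At stage $N$ we use all $b\in\{j/N^2:1\le j\le N^3\}$ and all powers of two $s\in[1/N,N]$.

This is the halving algorithm \cite{Little} with a Gaussian prior. As in \cite{SKF}, its performance is governed by a log-determinant,
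\[
H(\varepsilon)=\sup_X\ \log\det\Big(I+\frac{\Gamma^2K_{XX}}{|X|\,\varepsilon^2}\Big).
\]

\begin{lemma}{\normalfont\textbf{(Few and small misses):}}\label{miss}
Let $\rk{f^\star}\le\Gamma$ and $b\ge\delta+2\varepsilon$. Let $M\ge20H(\varepsilon)$ be a positive integer, and let $\Gamma\le s\sqrt M\le2\Gamma$. For any inputs and any noise bounded by $\delta$, there are fewer than $M$ misses, and $\sum_t(|e_t|-b)_+^2\le5\Gamma^2$.
\end{lemma}

\begin{proof}
Consider the first $j\le M$ misses, with inputs $X$ and overshoots $o_i=|e_i|-b$. Let $\pi$ be the probability that $G$ satisfies their constraints.

A standard Gaussian vector conditioned on a convex set is a $1$-Lipschitz image of a standard Gaussian vector \cite{Caff}. By Gaussian concentration, the conditioned $G(x_t)$ deviates from its median by at least $o>0$ in a given direction with probability at most $\frac12e^{-o^2/2s^2}$. Hence
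\[
\pi\le2^{-j}\exp\Big(-\sum_io_i^2/2s^2\Big).
\]

Conversely, the constraints hold if $\|G_X-f^\star_X\|_\infty\le2\varepsilon$. The Cameron--Martin inequality for shifts of symmetric sets \cite{LiShao} gives
\[
\pi\ge e^{-\Gamma^2/2s^2}\,\P(\|G_X\|_\infty\le2\varepsilon).
\]
Weight the law of $G_X$ by $e^{-\|G_X\|_2^2/2\varepsilon^2}\le1$. The result is $\det(I+s^2K_{XX}/\varepsilon^2)^{-1/2}$ times a centered Gaussian law with covariance at most $\varepsilon^2I$. By Anderson's inequality \cite{LiShao}, that law gives the box probability at least $0.95^j$. The determinant is at most $e^{4H(\varepsilon)}$, because $s^2\le4\Gamma^2/j$. Therefore $\pi>0$, and
\[
j\log1.9+\sum_io_i^2/2s^2\le M/2+2H(\varepsilon)\le0.6M .
\]
As $\log1.9>0.6$, the case $j=M$ is impossible. The bound on the overshoots follows from $s^2M\le4\Gamma^2$.
\end{proof}

\begin{remark}\textbf{(On the choice of predictors):}
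The Gaussian process is not a model of $f^\star$. Part (i) of Theorem~\ref{upper} holds for any prespecified family of at most $N^5$ predictors, such as online kernel ridge regressors. Only the accuracy depends on this choice.
\end{remark}

\section{Envelopes with estimated bounds}

\subsection{The cost of an unknown noise bound}

If $\rk{f^\star}\le\Gamma$, then on the event of Theorem~\ref{upper}(i) the envelope with parameters $(\Gamma,\bar\delta_N)$ contains $f^\star$ everywhere and at all times. Its excess width can be bounded as follows.

\begin{proposition}{\normalfont\textbf{(Width inflation):}}\label{conc}
If $\hat\delta_N(\Gamma)<\delta\le a$, then for all $x\in\Omega$,
\[
w_N(x;\Gamma,a)\le\Big(1+\frac{a-\delta}{\delta-\hat\delta_N(\Gamma)}\Big)\,w_N(x;\Gamma,\delta).
\]
\end{proposition}

\begin{proof}
The constraints \eqref{feas} are jointly convex in $(f,a)$. So $w_N(x;\Gamma,\cdot)$ is concave and nonnegative on $[\hat\delta_N(\Gamma),\infty)$. Write $\delta$ as a convex combination of $\hat\delta_N(\Gamma)$ and $a$.
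\end{proof}

The inflation therefore vanishes when the certificate is much more accurate than the classical estimate. We call the inputs \emph{spread} if, for a constant $C'$ and all $i\le N$ and $v>0$,
\[
\E\big[\#\{j:\ i<j\le N,\ |x_j-x_i|\le v\}\ \big|\ x_1,y_1,\dots,x_i,y_i\big]\le C'Nv^n .
\]
Grids are spread. So are inputs that have a uniformly bounded density given the previous data.

\begin{theorem}{\normalfont\textbf{(No asymptotic loss):}}\label{oracle}
In the Mat\'ern case, let Assumption~\ref{as} hold with $\alpha\in[1,2]$, let the inputs be spread, and let $\rk{f^\star}<\Gamma$. Put
\[
\lambda=\max\{\sigma,2\sigma-1\},\qquad \kappa_0=\frac{\lambda}{1+\alpha\lambda},\qquad\kappa_1=\frac{\sigma+1/2}{1+\alpha\sigma}.
\]
Then $r_N\asymp N^{-\kappa_1}$ and $\kappa_0<\kappa_1$. For every $\kappa\in(\kappa_0,\kappa_1)$, with probability at least $1-\rho-o(1)$,
\[
\delta-\hat\delta_N(\Gamma)\ge N^{-\kappa}\qquad\text{and}\qquad
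w_N(x;\Gamma,\bar\delta_N)\le\big(1+O(N^{\kappa-\kappa_1}\log N)\big)\,w_N(x;\Gamma,\delta)\quad\text{for all }x\in\Omega .
\]
\end{theorem}

The proof is in Appendix~\ref{deriv}.

\subsection{Joint estimation of the norm}

Since $\bar\delta_N$ does not use $\Gamma$, the norm can now be estimated without circularity, by
\[
\hat\Gamma_N=\min\{\rk f:\ |f(x_t)-y_t|\le\bar\delta_N\ \text{ for }t\le N\}.
\]
In this subsection the kernel is arbitrary, $f^\star\in\mathcal H$, and Assumption~\ref{as} holds.

\begin{proposition}{\normalfont\textbf{(Joint consistency):}}\label{joint}
Suppose the inputs almost surely visit every nonempty relatively open subset of $\Omega$ infinitely often. With probability at least $1-\rho$, we have $\bar\delta_N\downarrow\delta$ and $\hat\Gamma_N\uparrow\rk{f^\star}$.
\end{proposition}

\begin{proof}
On the event of Theorem~\ref{upper}(ii), $\bar\delta_N\downarrow\delta$, and $\hat\Gamma_N$ is nondecreasing and at most $\rk{f^\star}$. A subsequence of the minimizers converges weakly to some $f$ with $\rk f\le\lim\hat\Gamma_N$ and $|f(x_t)-y_t|\le\delta$ for all $t$.

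By \eqref{edge} and the conditional Borel--Cantelli lemma, almost surely every set in a countable base of $\Omega$ receives samples with noise arbitrarily close to $\delta$, and others with noise arbitrarily close to $-\delta$. By continuity, $f=f^\star$.
\end{proof}

For any margin $\epsilon>0$, the envelope with parameters $(\hat\Gamma_N+\epsilon,\bar\delta_N)$ thus eventually contains $f^\star$ everywhere. In the setting of Theorem~\ref{oracle}, its width is at most $1+o(1)$ times that obtained from $(\rk{f^\star}+\epsilon,\delta)$.

Data cannot reveal when this envelope has become valid; see \cite[Remark~1]{SMJJ}. One can, however, bound the total violation. Let $\Gamma_t$ be the least power of two that is at least $\max\{1,\hat\Gamma_t\}$. Let $d_t$ be the distance from $f^\star(x_t)$ to the envelope computed from $t-1$ samples with parameters $(\Gamma_{t-1},\bar\delta_{t-1})$. Put $v_t=(d_t-(\bar\delta_{t-1}-\delta))_+$, the violation in excess of the certificate's error.

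\begin{proposition}{\normalfont\textbf{(Finite total violation):}}
For arbitrary inputs, with probability at least $1-\rho$,
\[
\sum_{t:\,v_t>0}\min\{v_t/\delta,1\}^\alpha\lesssim\log(2+\rk{f^\star})+\log(1/\rho).
\]
\end{proposition}

\begin{proof}
Stop the process if $\bar\delta_t$ falls below $\delta$, which has probability at most $\rho/2$. Let $I_t$ indicate that $y_t$ is more than $\bar\delta_{t-1}$ away from the envelope. This happens if $v_t>0$ and the noise is within $v_t/2$ of the appropriate edge. So $\E_{t-1}I_t$ dominates the $t$-th summand up to a constant, by \eqref{edge}.

If $I_t=1$, then $\Gamma_t\ge2\Gamma_{t-1}$. Unless the process is stopped, $\hat\Gamma_t\le\rk{f^\star}$, so $\sum_tI_t\lesssim\log(2+\rk{f^\star})$. Finally, $\exp\sum_{t\le N}(\frac12\E_{t-1}I_t-I_t)$ is a supermartingale. By Ville's inequality it stays below $2/\rho$ with probability at least $1-\rho/2$.
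\end{proof}

\section{Examples}

We evaluate \eqref{rate} for $\alpha=1$ and fixed $\Gamma,\delta$, ignoring logarithms.

\textbf{Example 1:} For any kernel $p_j\le1$, so $D=O(N^{2/3})$ and $r_N=O(N^{-2/3})$, regardless of the input dimension. This is faster than the $N^{-1/2}$ rate of moment estimators.

\textbf{Example 2:} For a model with $q$ features $p_q=0$, so $r_N\le\delta\sqrt q/N$. No excitation condition is needed.

\textbf{Example 3:} In the Mat\'ern case the minimax rate is
\[
r_N\asymp N^{-(2\nu+2n)/(2\nu+3n)} .
\]
For $n=3$ and $\nu=3/2$ this is $N^{-3/4}$. Under the conditions of Theorem~\ref{oracle}, the classical estimate errs by at least $N^{-1/2-o(1)}$.

\section{Final remarks and future directions}

The noise bound can be certified without information about the ground-truth, at a rate set by the power function. This separates the two estimation problems posed in \cite{SMJJ}.

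Several questions remain. Our upper and lower bounds differ by a factor $(\log N)^{3/2}$, and we claim no optimality for $\alpha<1$. The cancellation requires a common exponent at the two edges and does not apply to adversarial noise. Theorem~\ref{oracle} is proved only for Mat\'ern kernels and spread inputs. Lastly, the constants and the family of predictors were chosen for the proofs and have not been tuned for computation.

\appendices

\section{A martingale inequality}

The following bound is standard; see \cite{FGL} for inequalities of this type.

\begin{lemma}\label{mart}
Let $Y_1,\dots,Y_N$ be adapted and complex with $|Y_t|\le1$. With probability at least $1-e^{-20\ell}$,
\[
\Big|\sum_t(Y_t-\E_{t-1}Y_t)\Big|\lesssim\Big(\ell\sum_t|Y_t|^2\Big)^{1/2}+\ell .
\]
If $Y_t\in[0,1]$, then on this event each of $\sum_tY_t$ and $\sum_t\E_{t-1}Y_t$ is at most twice the other plus $O(\ell)$.
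\end{lemma}

\begin{proof}
It suffices to treat real $Y_t$. For $|u|\le1/2$ we have $e^{uY_t-u^2Y_t^2}\le1+uY_t$. Hence $\exp\big(u\sum_t(Y_t-\E_{t-1}Y_t)-u^2\sum_tY_t^2\big)$ has mean at most one. Apply Markov's inequality for each $u=\pm2^{-j}$ with $1\le j\le1+\log_2N$, and take the best $u$. The last claim uses $Y_t^2\le Y_t$.
\end{proof}

\section{Derivations}\label{deriv}

\subsection{Proof of Theorem~\ref{upper}(i)}

Take $a=\delta$. At stage $N$ there are at most $N^5$ predictors and $N^2$ windows. For each pair, apply Lemma~\ref{mart} to $W$ and to the four entries of $\Delta$. The total failure probability is at most $\sum_{N\ge2}5N^7(\rho/N)^{20}\le\rho/2$.

Put $\beta_t=\min\{(h+|z_t|)/\delta,1\}$. If $\xi_t$ is within $\delta\beta_t/2$ of the edge on the side of $z_t$, the $t$-th summand of $W$ is at least $\beta_t/2$. By \eqref{edge} and Lemma~\ref{mart},
\[
N(h/\delta)^3\le\sum_t\beta_t^{\alpha+1}\lesssim W+\ell .
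\]
Lemmas~\ref{resp} and~\ref{mart}, together with $|\psi(u)|\le|\psi(u/2)|$, now show that each entry of $\Delta$ differs from its leading part \eqref{main} by $O(\sqrt{\ell Q}+W+\ell)$.

Fix $C_0$ larger than both implied constants. Then the second condition in \eqref{test} holds, and each entry is within $R$ of its leading part. Expanding $\Delta^0=0$ around the observed entries gives $|\Delta|\le RS+2R^2$. Thus $\delta$ is accepted at every stage. \hfill$\square$

\subsection{Proof of Theorem~\ref{upper}(ii)}

Constants may now also depend on $\Gamma/\delta$, and $N$ is large.

\emph{Step 1: Choice of scale.} Let $M$ be the least integer with $M\ge\ell$ and $M\ge20H(\tau_M)$, and put $\varepsilon=\tau_M$.

Projection onto the span of $j$ kernel sections splits $K_{XX}$ into two positive semidefinite matrices. One has rank at most $j$, and the diagonal of the other consists of squared power function values. Using $\log\det(I+A+B)\le\log\det(I+A)+\operatorname{tr}B$, as in \cite{VKP}, we obtain
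\[
H(u)\le j\log(1+\Gamma^2/u^2)+\Gamma^2p_j^2/u^2\qquad(j\ge0).
\]
Taking $j=D$ and $u=\tau_D\ge\delta/N$ gives $H(\tau_D)\lesssim D\ell$. Since $H$ is nonincreasing, $M\lesssim D\ell$.

Taking $j=0$ and using the minimality of $M$ shows that either $M\le\ell+1$ or $M\varepsilon^2\lesssim\Gamma^2$. In both cases $M/N$ and $\varepsilon/\delta$ tend to zero uniformly in the kernel, and
\begin{equation}\label{scale}
\varepsilon/\delta\lesssim\sqrt{\ell/M},\qquad \varepsilon\sqrt{\ell/M}=\delta\sqrt\ell\,M^{1/\bar\alpha-1/2}N^{-1/\bar\alpha}\lesssim\ell\,r_N .
\end{equation}
The family contains a predictor with $\delta+2\varepsilon\le b\le\delta+3\varepsilon$ and $\Gamma\le s\sqrt M\le2\Gamma$. We use only this predictor, to which Lemma~\ref{miss} applies.

\emph{Step 2: Concentration.} Apply Lemma~\ref{mart} to the sequences $\mathbf 1\{|e_t|>b\}$ and $\min\{(|e_t|-b)_+/\delta,1\}$. Apply it also to $Q/2$, $W$ and the entries of $\Delta$, for every window and every $a$ in a grid of $[\delta,2\delta]$ with spacing $\delta N^{-3}$. With $h=2^{-j}a$, the summands are $O(N^2/\delta)$-Lipschitz in $a$, so the conclusions extend to all $a\in[\delta,2\delta]$. The failure probabilities sum over $N$ to at most $\rho/2$.

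\emph{Step 3: Prediction errors.} Let $T=\{t\le N:|z_t|\ge6\varepsilon\}$. If $t\in T$ and $\xi_t$ is within $|z_t|/4$ of the edge on the side of $z_t$, then $|e_t|-b\ge|z_t|/4$. By \eqref{edge}, Lemma~\ref{miss} and the Cauchy--Schwarz inequality,
\begin{equation}\label{errs}
\sum_{t\in T}\min\{|z_t|/\delta,1\}^\alpha\lesssim M,\qquad
\sum_{t\in T}\min\{|z_t|/\delta,1\}^{\alpha+1}\lesssim\sqrt M+\ell\lesssim\sqrt{\ell M}.
\end{equation}
Let $36\varepsilon\le h\le\delta$. Each round with $|z_t|\ge\sqrt{\varepsilon h}$ contributes at least $(M/N)\sqrt{h/\varepsilon}$ to the first sum. There are therefore $O(N\sqrt{\varepsilon/h})$ such rounds, and
\begin{equation}\label{avg}
\frac1N\sum_t\min\{|z_t|/h,1\}\lesssim\sqrt{\varepsilon/h}.
\end{equation}

\emph{Step 4: Distant trial values.} Write $a=\delta+\eta$ with $\eta>0$. We will choose constants $K\ge1$, $K'\ge36$ and $c_0>0$, in this order. If $\eta\ge c_0\delta$, take a window $h\in(\eta/4,\eta/2]$. For large $N$ we have $a-h\ge b$, so $W\le M$, while $h/a$ is bounded below. Since $M+\ell=o(N)$, the second condition in \eqref{test} fails.

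\emph{Step 5: Nearby trial values.} Suppose that $\eta<c_0\delta$ and that $a$ is accepted. Take the window with
\[
\max\{K\eta,K'\varepsilon\}\le h<2\max\{K\eta,K'\varepsilon\}.
\]
For small $c_0$ and large $N$ it exists and satisfies $h\le\delta$. Put
\[
m=N(h/\delta)^\alpha\ge(h/\varepsilon)M\ge K'\ell,\qquad \omega=\sqrt{\ell/m}+h/\delta\le2 .
\]
With $\beta_t$ as in part (i), \eqref{errs} gives $\sum_t\beta_t^\alpha\lesssim m$ and $\sum_t\beta_t^{\alpha+1}\lesssim m\omega$.

The $t$-th summand of $W$ is at most $\beta_t$ and is nonzero with conditional probability $O(\beta_t^\alpha)$. Hence $W\lesssim m\omega$. Since $\eta\le h$, Lemma~\ref{resp} with $z=z_t\mp\eta$ gives $Q\lesssim m$, and shows that each entry of $\Delta$ is within $O(m\omega)$ of its leading part. The leading parts are $O(m)$. Consequently,
\begin{equation}\label{noise}
|\Delta^0|\le|\Delta^0-\Delta|+RS+2R^2\lesssim m^2\omega .
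\end{equation}

For a lower bound, put $A_h(u)=N^{-1}\sum_t\chi((z_t+u)/h)$. Then $\Delta^0=2^\alpha\gamma_+\gamma_-m^2\Phi(\eta)$, where
\[
\Phi(u)=A_h(-u)A_{2h}(u)-A_{2h}(-u)A_h(u),\qquad\Phi(0)=0 .
\]
Both $\chi$ and $\chi'$ are bounded and Lipschitz. Let $\vartheta=1/K+1/\sqrt{K'}$. For $|u|\le\eta$, \eqref{avg} yields $A_h(u)=1+O(\vartheta)$ and $hA_h'(u)=\chi'(0)+O(\vartheta)$, and likewise for $2h$. It follows that
\[
h\Phi'(u)=\big(-1+\tfrac12+\tfrac12-1\big)\chi'(0)+O(\vartheta).
\]
As $|\chi'(0)|=4-\alpha\ge2$, we have $|\Phi(\eta)|\ge\eta/h$ once $K$ and $K'$ are large. Combining this with \eqref{noise},
\begin{equation}\label{key}
\eta/h\le C_1\big(\sqrt{\ell/m}+h/\delta\big),
\end{equation}
where $C_1$ does not depend on $K,K',c_0$.

If $K\eta\ge K'\varepsilon$, then \eqref{key} gives $1/(2K)\le C_1(1/\sqrt{K'}+2Kc_0)$. This is false for large $K'$ and small $c_0$. Hence $h<2K'\varepsilon$, and \eqref{key} and \eqref{scale} give $\eta\lesssim\varepsilon\sqrt{\ell/M}\lesssim\ell r_N$. \hfill$\square$

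\subsection{Proof of Theorem~\ref{lower}}

Constants here may depend on $\alpha$. Let $\mathrm{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The next lemma shows that an unknown offset makes this quantity nearly quadratic in the noise bound, although the support of the noise moves.

\begin{lemma}\label{cell}
Let $0<\eta\le\tau/4\le\delta/16$ and $J(\tau/\delta)^\alpha\lesssim1$. Let $\theta$ be uniform on $[-\tau,\tau]$ and independent of the $\zeta_i$, and let
\[
y_i=\phi_i\theta+a_i\zeta_i,\qquad 0<\phi_i\le1,\quad 1\le i\le J .
\]
For $i$ in a set $I$, suppose $\phi_i=1$ and $a_i=a$. The other $a_i$ are fixed in $[\delta/2,\delta]$. Then the law $P_a$ of $y$ satisfies
\[
\mathrm{Hel}^2(P_\delta,P_{\delta-\eta})\lesssim(\eta/\tau)^2\log(\delta/\eta).
\]
\end{lemma}

\begin{proof}
Define the slacks
\[
d_{0,\pm}=\tau\pm\theta,\qquad d_{i,\pm}=\big(a_i\mp(y_i-\phi_i\theta)\big)/\phi_i .
\]
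Given $y$ and $a\in[\delta-\eta,\delta]$, they are all nonnegative for $\theta$ in an interval $[\theta_-,\theta_+]$ of length $g$. Its endpoints are piecewise linear and $1$-Lipschitz in $a$.

Substitute $\theta=\theta_-+ug$ with $u\in[0,1]$. Up to a factor independent of $a$, the joint density of $(y,u)$ is
\[
g\,a^{-(2\alpha-1)|I|}\prod_{i\ge1}(d_{i,+}d_{i,-})^{\alpha-1}.
\]
It suffices to bound the Hellinger distance between these joint laws. With dots for derivatives in $a$ at fixed $(y,u)$, the score is
\[
\mathcal S=\frac{\dot g}g-\frac{(2\alpha-1)|I|}a+(\alpha-1)\sum_{i\ge1}\sum_\pm\frac{\mathbf 1\{i\in I\}\pm\dot\theta}{d_{i,\pm}},\qquad|\dot\theta|\le1,\quad|\dot g|\le2 .
\]

Let $d_*$ be the second smallest of all $2J+2$ slacks, so that $g\ge d_*$. The smallest slack equals $ug$ or $(1-u)g$, so its logarithmic derivative is $\dot g/g$ almost everywhere. Every term of the double sum is therefore at most $2/d_*$ in modulus. If $Z$ counts the slacks with $i\ge1$ that are below $\tau$, then
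\[
|\mathcal S|\le2/g+2(\alpha-1)Z/d_*+|\mathcal S_1|+|\mathcal S_2|,
\]
where
\[
\mathcal S_1=\sum_{i\in I}\Big((\alpha-1)\sum_\pm\frac{\mathbf 1\{d_{i,\pm}\ge\tau\}}{d_{i,\pm}}-\frac{2\alpha-1}a\Big),\qquad
\mathcal S_2=(\alpha-1)\sum_{i\ge1}\sum_\pm\pm\frac{\mathbf 1\{d_{i,\pm}\ge\tau\}}{d_{i,\pm}}.
\]

Under the model with parameter $a$, the pairs $(d_{i,+},d_{i,-})$ are independent, and $\P(d_{i,\pm}\le v)\lesssim(v/\delta)^\alpha$ for $i\ge1$. So $\mathcal S_1$ and $\mathcal S_2$ have variance $O(\tau^{-2}\log(\delta/\tau))$. By symmetry, $\E\mathcal S_2=0$.

For $\alpha>1$, the beta integral gives $\E(1-\zeta_i)^{-1}=(2\alpha-1)/(2\alpha-2)$. Thus $\mathcal S_1$ would be centered without its truncation, and $|\E\mathcal S_1|\lesssim J\tau^{\alpha-1}\delta^{-\alpha}\lesssim1/\tau$. For $\alpha=1$ we have directly $|\mathcal S_1|=|I|/a\lesssim1/\tau$.

For $v<\tau$, the event $d_*\le v$ requires small slacks at two distinct indices, at least one of them nonzero. A union bound over pairs, independence and $\E Z^2\lesssim1$ give
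\[
\E\big[(1+Z)^2;\ d_*\le v\big]\lesssim(v/\tau)^{1+\alpha}.
\]
Hence $\P(g\le v)\lesssim(v/\tau)^2$ for all $v>0$, and $\E[Z^2/d_*^2]\lesssim\tau^{-2}$ if $\alpha>1$. Altogether,
\[
\E[\mathcal S^2;\ g\ge2\eta]\lesssim\tau^{-2}\log(\delta/\eta).
\]

Let $E$ be the set of $y$ for which $g\ge4\eta$ at $a=\delta$. Since $g$ is nondecreasing in $a$, the complement of $E$ has probability $O(\eta^2/\tau^2)$ under both laws. On $E$ we have $g\ge2\eta$ for all $a\in[\delta-\eta,\delta]$. Integrating the derivative of the square-root density and applying Cauchy--Schwarz bounds the contribution of $E$ by $\frac\eta4\int_{\delta-\eta}^\delta\E[\mathcal S^2;\,g\ge2\eta]\,da$.
\end{proof}

For $N\ge N_0$ we have $D\le N$ and
\begin{equation}\label{pd}
\Gamma p_{D-1}\ge\sqrt D\,\tau_D/3 .
\end{equation}
This follows from the minimality of $D$ if $D\ge2$, and from $p_0=1$ otherwise. Put $\eta=2c\,r_N/\sqrt{\log N}$.

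\emph{General kernels.} Choose $X=(x^1,\dots,x^D)$ to maximize $\det K_{XX}$. The maximum is positive, because $p_{D-1}>0$. Each $x^j$ maximizes the power function of the other $D-1$ points, so $(K_{XX}^{-1})_{jj}\le p_{D-1}^{-2}$. Distribute the $N$ inputs evenly among these points.

Let $\tau=\tau_D/20$ and draw $\theta_1,\dots,\theta_D$ independently and uniformly from $[-\tau,\tau]$. Let $f^\star$ be the minimum-norm interpolant of these values on $X$. By \eqref{pd},
\[
\E\rk{f^\star}^2=\tfrac13\tau^2\operatorname{tr}K_{XX}^{-1}\le\Gamma^2/100 .
\]
The data form $D$ independent groups of at most $2N/D$ samples, and Lemma~\ref{cell} applies to each. The laws of the data for $\delta'=\delta$ and $\delta'=\delta-\eta$ therefore have squared Hellinger distance $O(D(\eta/\tau)^2\log(\delta/\eta))$. For small $c$, their total variation distance is at most $1/10$.

Conditioning the prior on $\rk{f^\star}\le\Gamma$ changes each law by at most $1/100$. Every test between the two values of $\delta'$ thus errs with probability above $1/3$ for some admissible $f^\star$ and one of the values. An estimate with error below $\eta/2$ identifies the correct value, which proves the claim.

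\emph{The Mat\'ern case.} Partition $\Omega$ into $\asymp D$ equal cubes. Let $\phi_j$ be rescaled copies of a smooth bump with values in $[0,1]$, equal to one on cube $j$ and supported inside its concentric double. Put $f^\star=\sum_j\theta_j\phi_j$, with independent $\theta_j$ uniform on $[-\tau,\tau]$. Then $\rk{f^\star}\lesssim\tau D^\sigma$. By \eqref{pd}, this is at most $\Gamma$ when $\tau$ is a small constant multiple of $\tau_D$.

Color the cubes with $2^n$ colors so that bumps of the same color have disjoint supports. Lower the noise bound from $\delta$ to $\delta-\eta$ on one color at a time. In each step, condition on the coefficients of the other colors and subtract their contribution. The informative samples then form $O(D)$ independent groups to which Lemma~\ref{cell} applies, with $I$ the samples in the cube itself. Convexity of total variation and the triangle inequality bound the distance over all $2^n$ steps by $1/10$ for small $c$. We conclude as before. \hfill$\square$

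\subsection{Proof of Theorem~\ref{oracle}}

Constants here may depend on everything except $N$. From $p_j\asymp j^{-\nu/n}$ we get $D\asymp N^{1/(1+\alpha\sigma)}$ and $r_N\asymp N^{-\kappa_1}$. The inequality $\kappa_0<\kappa_1$ is equivalent to $(1-\alpha/2)\lambda<\sigma+1/2$, which holds since $\alpha\ge1$ and $\lambda\le2\sigma$.

Put $u=N^{-\kappa}$ and $m=Nu^\alpha$. Since $\kappa<\kappa_1\le1/\alpha$, we have $m\to\infty$. Call sample $i$ \emph{critical} if $|\xi_i|\ge\delta-2u$. By \eqref{edge}, the expected number of critical samples is $O(m)$. As the inputs are spread, the expected number of critical pairs within distance $v$ is $O(m^2v^n)$.

For critical $i$, let $\varrho_i$ be the smaller of $m^{-1/n}$ and the distance to the nearest other critical input. With probability $1-o(1)$, all $\varrho_i$ exceed $(m^2\log N)^{-1/n}$. Summing the pair bound over dyadic distances above this threshold and using Markov's inequality, we obtain
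\[
\sum_i\varrho_i^{-2\nu}\le\big(m^{1+2\nu/n}+m^{4\nu/n}\big)(\log N)^{O(1)}\le m^{2\lambda}(\log N)^{O(1)}
\]
with probability $1-o(1)$.

Let $\phi$ be smooth and supported in the open ball of radius $1/2$, with $0\le\phi\le1=\phi(0)$. Define
\[
g=u\sum_{i\text{ critical}}\operatorname{sign}(\xi_i)\,\phi\big((\cdot-x_i)/\varrho_i\big).
\]
The supports are disjoint. Scaling, and interpolation between integer Sobolev orders, give $\rk g^2\lesssim u^2\sum_i\varrho_i^{-2\nu}$. This tends to zero because $\kappa>\kappa_0$. Hence $\rk{f^\star+g}\le\Gamma$ for large $N$.

The function $f^\star+g$ fits every sample, critical or not, to within $\delta-u$. Thus $\hat\delta_N(\Gamma)\le\delta-u$. The width bound follows from Proposition~\ref{conc} and Theorem~\ref{upper}(ii). \hfill$\square$

\begin{thebibliography}{99}

\bibitem{SMJJ} P. Scharnhorst, E. T. Maddalena, Y. Jiang, and C. N. Jones, ``Robust uncertainty bounds in reproducing kernel Hilbert spaces: A convex optimization approach,'' \emph{IEEE Trans. Autom. Control}, 2023; arXiv:2104.09582.

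\bibitem{MSJ} E. T. Maddalena, P. Scharnhorst, and C. N. Jones, ``Deterministic error bounds for kernel-based learning techniques under bounded noise,'' \emph{Automatica}, 2021.

\bibitem{Lahr1} A. Lahr, J. K\"ohler, A. Scampicchio, and M. N. Zeilinger, ``Optimal kernel regression bounds under energy-bounded noise,'' \emph{NeurIPS}, 2025.

\bibitem{Lahr2} A. Lahr, A. Scampicchio, J. K\"ohler, and M. N. Zeilinger, ``Optimal uncertainty bounds for multivariate kernel regression under bounded noise: A Gaussian process-based dual function,'' arXiv:2603.16481, 2026.

\bibitem{WTF} T. Wenzel, A. Tokmak, and C. Fiedler, ``Reliable sampling-based RKHS norm estimation via superconvergence,'' arXiv:2605.20091, 2026.

\bibitem{BCT} E.-W. Bai, H. Cho, and R. Tempo, ``Convergence properties of the membership set,'' \emph{Automatica}, 1998.

\bibitem{MN} M. Milanese and C. Novara, ``Set membership identification of nonlinear systems,'' \emph{Automatica}, 2004.

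\bibitem{Li} Y. Li, J. Yu, L. Conger, T. Kargin, and A. Wierman, ``Learning the uncertainty sets of linear control systems via set membership: A non-asymptotic analysis,'' \emph{ICML}, 2024.

\bibitem{XuLi} H. Xu and Y. Li, ``Set membership estimation for stochastic linear contextual bandits,'' arXiv:2606.20022, 2026.

\bibitem{Hall} P. Hall, ``On estimating the endpoint of a distribution,'' \emph{Ann. Statist.}, 1982.

\bibitem{JMR} M. Jirak, A. Meister, and M. Rei\ss, ``Adaptive function estimation in nonparametric regression with one-sided errors,'' \emph{Ann. Statist.}, 2014.

\bibitem{RS} M. Rei\ss{} and L. Selk, ``Efficient estimation of functionals in nonparametric boundary models,'' \emph{Bernoulli}, 2017.

\bibitem{Schaback} R. Schaback, ``Error estimates and condition numbers for radial basis function interpolation,'' \emph{Adv. Comput. Math.}, 1995.

\bibitem{Wendland} H. Wendland, \emph{Scattered Data Approximation}. Cambridge University Press, 2004.

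\bibitem{XLTK} G. Xu, H. Liu, L. Tong, and T. Kailath, ``A least-squares approach to blind channel identification,'' \emph{IEEE Trans. Signal Process.}, 1995.

\bibitem{Little} N. Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' \emph{Mach. Learn.}, 1988.

\bibitem{SKF} M. W. Seeger, S. M. Kakade, and D. P. Foster, ``Information consistency of nonparametric Gaussian process methods,'' \emph{IEEE Trans. Inf. Theory}, 2008.

\bibitem{Caff} L. A. Caffarelli, ``Monotonicity properties of optimal transportation and the FKG and related inequalities,'' \emph{Comm. Math. Phys.}, 2000.

\bibitem{LiShao} W. V. Li and Q.-M. Shao, ``Gaussian processes: Inequalities, small ball probabilities and applications,'' \emph{Handbook of Statistics}, vol. 19, 2001.

\bibitem{FGL} X. Fan, I. Grama, and Q. Liu, ``Exponential inequalities for martingales with applications,'' \emph{Electron. J. Probab.}, 2015.

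\bibitem{VKP} S. Vakili, K. Khezeli, and V. Picheny, ``On information gain and regret bounds in Gaussian process bandits,'' \emph{AISTATS}, 2021.

\end{thebibliography}

\end{document}
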